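# Localized Priors at Any Depth: Simulating Sum-Pooling Networks with Statistical Queries and Filtered Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized meta-learning predicts the prior of a task by pooling features of its examples. We ask what such a predictor can find out about the task. We allow $L$ sum-pooling layers that reuse the same $m$ i.i.d. examples, arbitrary maps between layers, and exact fixed-point sums of $B$ bits in total. We prove that, for every task distribution, the network's output can be sampled to within total variation $\varepsilon$ using $L$ rounds of $O(B+\log(m/\varepsilon))$ noisy population averages and $\mathrm{poly}(B,\log m,1/\varepsilon)$ examples selected by filters. The polynomial has large degree and computation is unrestricted, so the result concerns samples much larger than the pooled representation. It yields a depth-preserving converse to Kearns's theorem on noise tolerance. Under a known input distribution, a class is learnable at every label-noise rate by depth-$L$ networks, with polynomially many examples and a polynomial number of pooled bits growing only logarithmically as the signal vanishes, exactly when it is learnable in $L$ rounds of statistical queries. We also exhibit high-noise environments in which no small pooled prior predictor, of any depth, improves on a global prior to first order.

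## 1 Introduction

A meta-learner uses earlier tasks to build a prior for a new one. In the PAC-Bayes analyses of Pentina & Lampert (2014) and Amit & Meir (2018), this prior is chosen before the new task is seen, and each task pays the divergence between its posterior and the prior. The paper *Localized Meta-Learning* (Anonymous; LML below) proposes to lower this cost by predicting the prior from the task's distribution. Its predictor writes each example as a combination of anchor points and averages the resulting codes. A smoothness assumption keeps this empirical predictor close to its expectation.

The usual ways to strengthen such a predictor keep the averaging and add depth. One pools, broadcasts the result to the examples, computes new features, and pools again. What can this reveal about the task? It is tempting to answer that it reveals only population averages up to sampling noise, so that the predictor is a statistical query (SQ) algorithm (Kearns, 1998). That answer is false. A sum over a rare event, or the low-order digits of a sum, can spell out individual examples, and later layers can act on them. This is how gradient descent with precise arithmetic learns parities (Abbe & Sandon, 2020; Abbe et al., 2021).

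We show that reading individual examples is the only way in which the tempting answer fails. There are three obstacles. The maps may be discontinuous, so exact sums must be reproduced. The task is arbitrary, so there is no reference measure or nondegeneracy condition. Finally, each layer chooses its features after seeing the same sample, so a limit theorem for fixed features does not suffice. Our main tool is an exact version of LML's coordinate coding, with anchors sampled from the task itself.

Our contributions are: (1) a simulation of every finite-precision sum-pooling network on i.i.d. data, using one round of statistical queries per layer and a number of filtered examples that is polynomial in the number of pooled bits and in $\log m$; (2) an equivalence between noise-tolerant pooling networks and SQ algorithms under a known input distribution, which gives a strict depth hierarchy; (3) a lower bound on PAC-Bayes task complexity at every depth. The results concern information rather than running time, and they do not cover full softmax self-attention. Earlier work is discussed in Appendix A.

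## 2 Preliminaries

A task is a distribution $D$ on a space $Z$. Its sample $S$ consists of $m$ independent draws from $D$.

### 2.1 Pooling Networks

**Definition 1 (Pooling network).** A network of *depth* $L$ consists of nontrivial finite abelian groups $G_1,\dots,G_L$ and arbitrary measurable maps $\phi_\ell$ with values in $G_\ell$. It computes
$$T_\ell=\sum_{z\in S}\phi_\ell(z;T_1,\dots,T_{\ell-1}),\qquad \ell=1,\dots,L.$$
Its *transcript* is $T=(T_1,\dots,T_L)$, its *bandwidth* is $B=\sum_\ell\log_2|G_\ell|$, and its output is any function of $T$. A randomized network draws its maps at random before seeing $S$.

Summing $r$ fixed-point features of $w$ bits each is the case $G_\ell=\mathbb Z_q^r$, with $q$ large enough to prevent overflow. It costs $O(r(w+\log m))$ bits. In fixed-point arithmetic, and without positional encodings, the definition covers LML's predictor, sum-pooled Deep Sets (Zaheer et al., 2017), non-causal linear attention, attention through inducing points (Lee et al., 2019), and full-batch gradient adaptation (Finn et al., 2017).

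### 2.2 Two Oracles for a Task

**Definition 2 (Statistical query; Kearns, 1998; Feldman et al., 2017).** A query at *level* $M$ specifies $g:Z\to[0,1]$ and receives any number within $\sqrt{\mathbb E_Dg/M}+1/M$ of $\mathbb E_Dg$. A *round* is a batch of queries fixed before any of them is answered.

This is roughly the accuracy given by $M$ examples. Guarantees must hold for every rule that chooses valid answers as a function of the queries so far.

**Definition 3 (Filter call).** A call at level $M$ specifies $A\subseteq Z$ and a budget $r\le M$. Fresh examples are drawn from $D$ until one lies in $A$ or $r$ have been drawn. The caller receives the number drawn and the example in $A$, if there is one.

### 2.3 Localized Priors and Task Complexity

A *pooled prior predictor* maps the transcript $T$ to a distribution $P$ over classifiers. A base learner then forms a posterior $Q$ from the whole sample. We call $\mathbb E\,KL(Q\|P)$ the *task complexity*. For the Gaussian distributions of LML, it is proportional to the expected squared distance between the posterior mean and the predicted prior mean.

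## 3 Simulating a Pooling Network

### 3.1 Motivation and Overall Framework

The simulator maintains an imaginary sample. A few of its examples are *exposed*, meaning written down. The rest lie in a hidden region $K$, and only their exact sum is recorded. At each layer the simulator exposes the examples that could be noticed individually. It describes the remaining ones by two moments of a code.

Fix a network and $\varepsilon\in(0,1/2)$. For a sufficiently large absolute constant $C_0$, put
$$m_0=2m+\lceil\log_2(1/\varepsilon)\rceil+3,\quad b=\lceil B+\log_2m_0\rceil,\quad \kappa=\lceil C_0b/\varepsilon\rceil,\quad \Lambda=\kappa^{130}.\tag{1}$$
We have not optimized the exponents. The network sees an example only through finitely many finite-valued maps, so we may take $Z$ to be finite.

Let $\nu=mD$. For a measure $\lambda$ on $Z$, let $\mathrm{Poi}(\lambda)$ be the random multiset whose multiplicities are independent Poisson variables with means $\lambda(z)$. Throughout, $\psi:Z\to G$ maps into an abelian group with $|G|\le2^b$. For a multiset $\omega$ we write $\psi(\omega)=\sum_{z\in\omega}\psi(z)$. We write $p_\lambda$ for the law of $\psi(\mathrm{Poi}(\lambda))$, so $p_{\lambda+\lambda'}=p_\lambda*p_{\lambda'}$.

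To *estimate* $\nu(A)$, we draw with filter $A$ until there have been $\kappa^{43}$ hits or $\kappa^{43}m$ draws, and report $m$ times the hit frequency. The estimate is *accurate* if its error is at most $\kappa^{-21}(\nu(A)+1)$.

### 3.2 Coordinate Coding with Task-Sampled Anchors

The *span* of a list of group elements is the set of their combinations with coefficients in $\{-1,0,1\}$.

**Anchor selection.** Given $K\subseteq Z$ and $\psi$, a *pass* proceeds as follows for $i=1,2,\dots$. Put
$$R_i=\{z\in K:\psi(z)\notin\mathrm{span}(\psi(u_1),\dots,\psi(u_{i-1}))\},$$
and compute an estimate $n_i$ of $\nu(R_i)$. If $n_i\ge\kappa^{60}$, draw the anchor $u_i$ by a call with filter $R_i$ and budget $\kappa m$. Otherwise end the pass, with $k=i-1$ anchors.

The pass is *accepted* if every $z\in K$ has an integer code $\gamma(z)$ with
$$\psi(z)=\sum_{i=1}^k\gamma_i(z)\psi(u_i),\qquad|\gamma_i(z)|\le b.\tag{2}$$
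If it is rejected, delete $R_{k+1}$ from $K$ and begin a new pass with new anchors.

**Lemma 1 (Exact coding).** *Each pass has at most $b$ anchors, and at most $b$ passes are rejected. In the accepted pass, the code can be chosen so that $\gamma_i(z)=0$ for $z\notin R_i$.*

The proof is in Appendix B.1. Unlike the coding of Yu et al. (2009), identity (2) is exact and needs no manifold.

Call $g\in G$ *$\eta$-flat* for a distribution $p$ if
$$|p(x\pm g)-p(x)|\le\eta\,p(x)+\zeta\quad\text{for all }x\in G,\qquad\zeta:=3\cdot2^{-7\kappa}.$$
Flatness is preserved when $p$ is convolved with any probability distribution.

**Lemma 2 (Sampled anchors are flat).** *Let $n\ge\kappa^{60}$, $\nu(R)\ge n/2$ and $u\sim D(\cdot\mid R)$. With probability at least $1-\kappa^{-4}$, the element $\psi(u)$ is $(\kappa^7/\sqrt n)$-flat for $p_\lambda$, for every $\lambda\ge\frac16\nu|_R$.*

The proof is in Appendix B.2. LML assumes smoothness of the embedding. Here the law of the sum is smooth, and this follows from bounded bandwidth alone.

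### 3.3 From Two Moments to the Law of the Exact Sum

Consider an accepted pass with $\kappa^{60}\le n_i\le2^\kappa$ for $i\le k$. For each of the $2k$ indices $a=(i,\pm)$, put
$$g_a=\pm\psi(u_i),\quad c_a=\max(\pm\gamma_i,0),\quad R_a=R_i,\quad n_a=n_i,\quad\eta_a=\kappa^7/\sqrt{n_a}.$$
Order the indices, and let $c_{aa'}=c_ac_{a'}$ for $a<a'$ and $c_{aa}=\binom{c_a}2$. Given numbers $\alpha_a$ and $\alpha_{aa'}$, call a finite measure $\lambda$ on $K$ *admissible* if, for all $a\le a'$:

- (A1) $\lambda(R_a)\le2n_a$, and $g_a$ is $\eta_a$-flat for $p_{\lambda/6}$;
- (A2) $|\int c_a\,d\lambda-\alpha_a|\le\kappa^{-10}\sqrt{n_a}$;
- (A3) $|\int c_{aa'}\,d\lambda-\alpha_{aa'}|\le\kappa^{-18}\sqrt{n_an_{a'}}$.

Write $\bar p=p+2^{-3\kappa}$.

**Lemma 3 (Pointwise invariance).** *If $\lambda_0$ and $\lambda_1$ are admissible, then for all $x\in G$ and $z\in K$,*
$$|p_{\lambda_1}(x)-p_{\lambda_0}(x)|\le7\kappa^{-2}\,\bar p_{\lambda_0}(x),\qquad\bar p_{\lambda_0}(x-\psi(z))\le2\,\bar p_{\lambda_0}(x).$$

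The proof is in Appendix B.3. The error is relative even for exponentially unlikely values, so it survives conditioning on earlier layers.

It remains to expose examples consistently with the sums already announced. Let $K=K'\sqcup A$, and let $\psi'=(\psi,\phi)$ take values in $G\times H$, where $|G\times H|\le2^b$. Let $p$ be the law of $\psi(\mathrm{Poi}(\nu|_K))$, and let $p'$ be the law of $\psi'(\mathrm{Poi}(\nu|_{K'}))$. Condition $\mathrm{Poi}(\nu|_K)$ on having $\psi$-sum $x$. Its part $\omega$ in $A$ and its $\phi$-sum $v$ over $K'$ then have joint law
$$\mathrm{Poi}(\nu|_A)(\omega)\;p'(x-\psi(\omega),v)\,/\,p(x).\tag{3}$$
Call $x$ *regular* if $p(x)\ge2^{-2\kappa}$ and $p(x-\psi(\omega_0))\le4^{|\omega_0|}p(x)$ for every finite multiset $\omega_0$ in $K$. Let $\mathrm{Thin}(\omega\mid\Xi)$ be the probability of obtaining $\omega$ by keeping each point of $\Xi$ independently with probability $\kappa^{-65}$.

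**Lemma 4 (Consistent exposure).** *Suppose that $x$ is regular, $\nu(A)\le\kappa^{61}$, and $\hat p$ is a distribution with $|\hat p-p'|\le7\kappa^{-2}\bar p'$. Draw $\Xi\sim\mathrm{Poi}(\kappa^{65}\nu|_A)$. Then draw $(\omega,v)$ with probability proportional to $\mathrm{Thin}(\omega\mid\Xi)\,\hat p(x-\psi(\omega),v)$, aborting if all weights vanish. The result is within total variation $O(\kappa^{-2})$ of (3).*

The proof is in Appendix B.4.

### 3.4 The Simulation Algorithm

**Theorem 1.** *Consider a pooling network of depth $L$ and bandwidth $B$ on $m$ examples. Let $\varepsilon\in(0,1/2)$, and define $b$ and $\Lambda$ by (1). There is a simulator, not necessarily computationally efficient, that makes*

- *$L$ rounds of at most $2b$ statistical queries each, and*
- *at most $\Lambda$ adaptive filter calls,*

*all at level $m\Lambda$. For every task $D$, its output is within total variation $\varepsilon$ of the network's transcript on $S\sim D^m$.*

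The proof is in Appendix B.5. For a randomized network, the simulator first draws the maps.

> **Algorithm 1.** Initialize $K=Z$, $\psi\equiv1\in\mathbb Z_{m_0}$, $x=m$ and $\Omega=\emptyset$. For $\ell=1,\dots,L$, put $\phi=\phi_\ell(\cdot\,;t_1,\dots,t_{\ell-1})$ and $\psi'=(\psi,\phi)$, and do the following.
>
> 1. Run anchor selection on $(K,\psi')$. Let $K'$ be the region that remains, and let $A=K\setminus K'$.
> 2. In one round, query the functions $c_a/\kappa$, extended by zero outside $K'$. Let $\alpha_a$ be $m\kappa$ times the answer. Compute $\alpha_{aa'}$ from estimates of the masses of the nonzero level sets of $c_{aa'}$. Choose any admissible $\lambda$ on $K'$.
> 3. Draw $(\omega,v)$ as in Lemma 4, with $\hat p$ the law of $\psi'(\mathrm{Poi}(\lambda))$. Obtain $\Xi$ by passing a Poisson number of examples, of mean $\kappa^{65}m$, through the filter $A$.
> 4. Add $\omega$ to $\Omega$ and output $t_\ell=v+\phi(\Omega)$. Update $x\leftarrow(x-\psi(\omega),v)$, $K\leftarrow K'$ and $\psi\leftarrow\psi'$.
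>
> Abort if an anchor is not found, if no admissible measure exists, or if step 3 needs more than $m\Lambda$ draws or $\kappa^{128}$ hits.

The two oracles are no stronger than pooling networks, in the following sense.

**Proposition 1.** *Let $Z=\{0,1\}^d$, and let each example carry an independent uniform tag of $O(\log(m/\varepsilon))$ bits. An algorithm making $q$ statistical queries and filter calls in total, at level $M$, can be run by a randomized pooling network with failure probability at most $\varepsilon$. The network uses $m=O(qM\log(2q/\varepsilon))$ examples and bandwidth $\mathrm{poly}(q,d,\log(M/\varepsilon))$.*

The proof is in Appendix B.6. In particular, filter calls cannot be dropped from Theorem 1, since noiseless parities are learnable from few examples but not from few statistical queries (Kearns, 1998).

## 4 Consequences for Localized Meta-Learning

**Weak signals.** When single examples carry little information, the simulator can supply its own.

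**Corollary 1.** *If $|dD/d\mu-1|\le\rho\le1/2$, the filter calls in Theorem 1 can be answered from $\mu$ instead of $D$, at an additional cost of $\rho\sqrt{2\Lambda}$ in total variation.*

The proof is in Appendix B.7. If $\mu$ is known and $\rho$ is small enough, the network is therefore an $L$-round SQ algorithm, despite its exact arithmetic and its reuse of the data.

**Depth equals adaptivity.** Let $\mathcal F_n$ be classes of $\pm1$-valued functions, each with a fixed, known input distribution. The task $D_{f,\rho}$ labels an input by $f$ and flips the label with probability $(1-\rho)/2$. Fix a target error in $(0,1/2)$. A procedure *learns* $\mathcal F_n$ if it meets this error against $f$ with probability $1-o(1)$, uniformly in $f$ and $\rho$. The polynomials below do not depend on $\rho$, and computation is unrestricted.

**Theorem 2.** *For any $L=L(n)$, the following are equivalent.*

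1. *$\mathcal F_n$ is learned by $\mathrm{poly}(n)$ statistical queries to the noiseless task, at level $\mathrm{poly}(n)$, in at most $L$ rounds.*
2. *For every $\rho\in(0,1/2]$, it is learned from $\mathrm{poly}(n/\rho)$ examples of $D_{f,\rho}$ by a randomized pooling network of depth at most $L$ and bandwidth $\mathrm{poly}(n)\log(1/\rho)$.*
3. *Statement 2 holds with bandwidth $\mathrm{poly}(n)\,\rho^{-1/130}$.*

**Corollary 2.** *For every fixed $L$ and target error $1/5$, some classes satisfy statement 2 at depth $L+1$ and fail statement 3 at depth $L$.*

Both proofs are in Appendix B.8. The implication from 1 to 2 is Kearns's argument. Its converse is false for unrestricted learners, since $O(n/\rho^2)$ noisy examples determine a parity.

**Task complexity.** The same reduction limits the benefit of localization.

**Theorem 3.** *Let $f$ be uniform on $N$ functions with values $\pm1$ that are orthonormal under the input distribution. Let $S\sim D_{f,\rho}^m$ with $\rho\le1/2$. Let $P$ come from a pooled prior predictor of bandwidth $B$ and any depth. Let $Q$ be any posterior, and let $s$ be the overall probability that a classifier drawn from $Q$ disagrees with $f$ on less than $1/4$ of the inputs. With $\varepsilon,\Lambda$ as in (1), put*
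$$\delta=\varepsilon+\rho\sqrt{2\Lambda}+2\rho^2m\Lambda^2/N.$$
*If $\delta N\ge1$, then*
$$\mathbb E\,KL(Q\|P)\ge(s-2\delta)\ln(\delta N)-\ln2.$$

The proof is in Appendix B.9. For example, take the parities on $n$ bits, with $B\le n^a$, $m\le2^{n/2}$, $\varepsilon=1/n$ and $\rho=n^{-A}$, where $A$ is large in terms of $a$. Every posterior with $s=1-o(1)$ pays at least $(1-o(1))\,n\ln2$. The uniform global prior already achieves $n\ln2$. Thus the predictor gains nothing to first order, even when the sample is exponentially larger than is needed to identify the task.

## 5 Conclusion

On i.i.d. data, a finite-precision sum-pooling network knows no more about its task than one round of population averages per layer and polynomially many filtered examples can reveal. When the signal is weak enough, SQ lower bounds and adaptivity lower bounds therefore apply to pooled prior predictors. The degree of our polynomial is too large to say anything about ordinary few-shot sample sizes. Finding the true degree, and treating full self-attention, remain open.

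# Supplementary Materials

Appendix A reviews earlier work and credits the ideas we use. Appendix B contains all proofs.

## A Related Work

**Statistical queries.** The closest result is that of Abbe et al. (2021). They show that gradient descent is an SQ algorithm when gradients are rounded more coarsely than the sampling error, and that at fine precision it can emulate learning from examples. Theorem 1 bounds what fine precision adds. Steinhardt et al. (2016) simulate algorithms that extract few bits from each example, with a number of queries proportional to the sample size and a tolerance exponentially small in those bits. Barnes et al. (2019) bound Fisher information under similar per-example constraints. Our constraint is on the sums, and a feature vector may encode its entire example. Filter calls are a budgeted form of conditional sampling (Canonne et al., 2015).

**Pooled encoders.** For one layer, Wehenkel et al. (2026) relate sufficiency of mean pooling to exponential families, and arXiv:2612.21119 measures information loss by projecting the score. Raj & Reddy (2026) study a real-valued multilayer pooling model and connect depth to adaptive inference. Li et al. (2014) and Hosseini et al. (2019) reduce streaming algorithms to exact linear sketches, which are our starting point. We know of no earlier simulation of exact, adaptively chosen sums with the guarantees of Theorem 1.

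**Techniques.** Lemma 1 uses the dissociated-set argument of additive combinatorics (see Chang, 2002). Lemma 2 combines entropy increments of random walks (Kaimanovich & Vershik, 1983) with a variant of Bernoulli-part extraction (McDonald, 1979). Lemma 3 is a Lindeberg interpolation, related to two-moment approximations of Poisson multinomial laws (Daskalakis et al., 2016). Lemma 4 is importance resampling analyzed by a second moment. Theorem 3 uses the orthogonality argument of Blum et al. (1994). The class in Corollary 2 iterates the masked parities of Kasiviswanathan et al. (2011).

## B Theoretical Results

### B.1 Proof of Lemma 1

Suppose no element of a sequence in $G$ lies in the span of its predecessors. Then its subset sums are distinct, because an equality would express the last element on which two subsets differ through earlier ones. Such a sequence has length at most $b$. In particular, $k\le b$.

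Suppose $b+1$ passes are rejected. For each pass $s$, choose a point $z_s$ in the current $K$ that has no code (2). All later witnesses survive the deletion after pass $s$, so their images lie in the span of that pass's anchors. Any signed sum of at most $b$ of these images has a code (2), whereas $\psi(z_s)$ does not. Read backwards, the images of the witnesses form a sequence as above of length $b+1$, a contradiction.

Finally, the sets $R_i$ decrease. For $z\notin R_{k+1}$, take the least $j$ with $z\notin R_{j+1}$, and use a representation by the first $j$ anchors. Then $z\in R_i$ for every $i\le j$, and $\gamma_i(z)=0$ for $i>j$. A point of $R_{k+1}$ lies in every $R_i$. ∎

### B.2 Proof of Lemma 2

Let $t=7\kappa$ and $g=\psi(u)$. Let $q$ be the law of the Poisson sum with intensity $\nu|_R/(6t)$. This intensity has total mass $n'\ge n/(84\kappa)$.

**First step: a small shift in total variation.** Let $X_j$ be a sum of $j$ independent copies of $g$, independent of $g$. The quantities
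$$I(g;X_j+g)=H(X_{j+1})-H(X_j)$$
are nonincreasing by data processing, and their sum is at most $\ln|G|\le\kappa$. Hence the one with index $j$ is at most $\kappa/(j+1)$.

Average over a Poisson variable $j$ of mean $n'$, using Pinsker's inequality and $\mathbb E(j+1)^{-1}\le1/n'$. The laws of $j+1$ and $j$ are at distance $\frac12\mathbb E|j/n'-1|\le1/(2\sqrt{n'})$. Therefore
$$\mathbb E_u\,\mathrm{TV}\big(q(\cdot-g),q\big)\le\sqrt{\frac{\kappa}{2n'}}+\frac1{2\sqrt{n'}}\le\frac{10\kappa}{\sqrt n}.$$
By Markov's inequality, with probability at least $1-\kappa^{-4}$ this distance is at most $\beta:=10\kappa^5/\sqrt n$. Fix such a $g$.

**Second step: a pointwise bound.** Let $J=\lfloor1/(4\beta)\rfloor$, so that $J\ge1/(8\beta)\ge t$. Put $q_{\min}(x)=\min_{|j|\le J}q(x+jg)$. Telescoping in both directions gives
$$\sum_x\big(q(x)-q_{\min}(x)\big)\le2J\beta\le1/2.$$
Let $\pi(j)\propto e^{-t|j|/J}$ on $|j|\le J$, and let $\pi^g$ be the law of $jg$ for $j\sim\pi$. Since $q\ge q_{\min}*\pi^g$, we can write $q=q_{\min}*\pi^g+r$, where $r\ge0$ has mass at most $1/2$. Consequently
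$$q^{*t}=\pi^g*w+r^{*t},$$
where $w\ge0$ has mass at most $1$ and $r^{*t}$ has mass at most $2^{-t}$.

We have $|\pi(j\pm1)-\pi(j)|\le(e^{t/J}-1)\pi(j)$, apart from two boundary terms of size at most $e^{-t}$ each. Thus
$$|q^{*t}(x\pm g)-q^{*t}(x)|\le(2t/J)\,q^{*t}(x)+3\cdot2^{-t}.$$
Here $2t/J\le16t\beta\le\kappa^7/\sqrt n$. Finally, $q^{*t}=p_{\nu|_R/6}$ is a convolution factor of $p_\lambda$. ∎

### B.3 Proof of Lemma 3

For $s\in[0,1]$, let $\lambda_s=(1-s)\lambda_0+s\lambda_1$ and $p=p_{\lambda_s}$. Write $\tau_gp(x)=p(x-g)$ and $\Delta_a=\tau_{g_a}-1$. These operators commute. Also $2^{-\kappa}\le\eta_a\le\kappa^{-23}$, and there are at most $\kappa$ indices $a$.

We have $p=q*q*q$ with $q=p_{\lambda_s/3}$. The measure $\lambda_s/3$ dominates $\lambda_0/6$ or $\lambda_1/6$, so (A1) gives $|\Delta_aq|\le\eta_aq+\zeta$. Apply up to three differences to separate factors of $p$. Since $\zeta|G|\le1$, each term containing $\zeta$ is at most $\zeta$. Since $7\zeta\le2^{-6\kappa}$, we obtain
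$$|\Delta_{a_1}\cdots\Delta_{a_j}p|\le\eta_{a_1}\cdots\eta_{a_j}\,\bar p,\qquad j=1,2,3.\tag{4}$$
In particular, $\tau_{g_a}\bar p\le(1+\eta_a)\bar p$. A product of at most $\kappa^2$ such shifts therefore increases $\bar p$ by a factor of at most $2$. As $\sum_ac_a(z)\le\kappa^2$, this proves the second claim.

For $z\in K$, list each index $a$ exactly $c_a(z)$ times, as $a_1,a_2,\dots$. Expand $\tau_{\psi(z)}=\prod_i(1+\Delta_{a_i})$, grouping terms of degree at least three by their first three factors:
$$\tau_{\psi(z)}-1=\sum_ac_a(z)\Delta_a+\sum_{a\le a'}c_{aa'}(z)\Delta_a\Delta_{a'}+E_z,$$
$$E_z=\sum_{i<j<l}\Delta_{a_i}\Delta_{a_j}\Delta_{a_l}\prod_{l'>l}\tau_{g_{a_{l'}}}.$$
There are at most $\kappa^6/6$ triples, and $c_a$ vanishes outside $R_a$. By (4),
$$|E_zp|\le\frac{\kappa^6}3\sum_a\eta_a^3\,\mathbf 1[z\in R_a]\;\bar p.$$

Since $p_\lambda=\exp\big(\int(\tau_{\psi(z)}-1)\,d\lambda\big)\delta_0$, we have
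$$\frac{dp}{ds}=\int(\tau_{\psi(z)}-1)p\;d(\lambda_1-\lambda_0)(z).$$
Use (A2) for the linear terms, (A3) for the quadratic terms, and (A1) for the remainder. This gives
$$\Big|\frac{dp}{ds}\Big|\le\Big(2\kappa\cdot\kappa^{-10}\kappa^7+2\kappa^2\cdot\kappa^{-18}\kappa^{14}+\frac{4\kappa^6}3\sum_an_a\eta_a^3\Big)\bar p\le6\kappa^{-2}\bar p,$$
because $n_a\eta_a^3\le\kappa^{21-30}$. Integrating the derivative of $\ln\bar p$ over $[0,1]$ proves the first claim. ∎

### B.4 Proof of Lemma 4

Define a probability distribution
$$\Pi(\Xi,\omega,v)=\Pr(\Xi)\,\mathrm{Thin}(\omega\mid\Xi)\,p'(x-\psi(\omega),v)/p(x).$$
Its $(\omega,v)$-marginal is (3). Define $\hat\Pi$ by replacing $p'$ with $\hat p$. Then
$$\|\hat\Pi-\Pi\|_1\le7\kappa^{-2}\big(1+|H|\,2^{-3\kappa}/p(x)\big)\le14\kappa^{-2}.$$
Let $W(\Xi)$ and $\hat W(\Xi)$ be the densities of their $\Xi$-marginals with respect to $\Pr(\Xi)$. The procedure samples from $\hat\Pi/\hat W$, and aborts when $\hat W=0$. Its $\ell_1$ distance from $\hat\Pi$ is $\mathbb E|\hat W-1|$, which is at most $\mathbb E|W-1|+14\kappa^{-2}$. Since $\mathbb EW=1$, it remains to bound $\mathbb EW^2$.

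Take two independent thinnings of $\Xi$. Their common part $\omega_0$ is $\mathrm{Poi}(\kappa^{-65}\nu|_A)$. Each private part is $\mathrm{Poi}((1-\kappa^{-65})\nu|_A)$, and the three parts are independent. Hence
$$\mathbb EW^2=\mathbb E\big[p^-(x-\psi(\omega_0))^2\big]/p(x)^2,$$
where $p^-$ is the law of the $\psi$-sum at intensity $\nu|_K-\kappa^{-65}\nu|_A$.

Put $\sigma=\kappa^{-65}\nu(A)\le\kappa^{-4}$. The omitted Poisson sample is empty with probability $e^{-\sigma}$, so $p^-\le e^\sigma p$. Regularity gives
$$\mathbb EW^2\le e^{2\sigma}\,\mathbb E\,16^{|\omega_0|}=e^{17\sigma}.$$
Thus $\mathbb E|W-1|\le\sqrt{e^{17\sigma}-1}=O(\kappa^{-2})$. ∎

### B.5 Proof of Theorem 1

**Resources.** Each layer uses one round of $2k\le2b$ queries. It makes at most $2\kappa^4$ estimates, draws at most $\kappa^2$ anchors, and uses at most $2\kappa^{128}$ filter calls in all. Since $L\le b\le\kappa/2$, the stated limits hold.

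**Removing the fixed sample size.** Let $S^*$ be $\mathrm{Poi}(\nu)$ conditioned on $|S^*|\equiv m\pmod{m_0}$. A Poisson variable $Y$ of mean $m$ has a mode at $m$, and
$$\Pr(Y=m+j)\le2^{m-j}\Pr(Y=m)\quad\text{for }j\ge m.$$
Summing over $j\ge m_0$ shows that $S^*$ is within total variation $\varepsilon/8$ of $m$ i.i.d. examples. Summing over $j\ge m_0-m$ shows that every residue modulo $m_0$ has probability at most $2\Pr(Y=m)$. The initial value $x=m$ therefore has $p(x)\ge1/(2m_0)$ and is regular.

**The ideal run.** Modify step 3 so that $\omega$ is the part of $S^*$ in $A$, and $v$ is the $\phi$-sum of its part in $K'$. Unless it aborts, this run outputs the true transcript on $S^*$.

Given the run so far, the part of $S^*$ in $K$ is $\mathrm{Poi}(\nu|_K)$ conditioned on having $\psi$-sum $x$. This follows by induction. Steps 1 and 2 do not inspect $S^*$. Poisson samples on $A$ and $K'$ are independent, and once $(\omega,v)$ is revealed, the only constraint on the part in $K'$ is its $\psi'$-sum.

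The ideal step 3 thus samples exactly from (3). If $x'$ is the updated value, (3) gives
$$\mathbb E\big[1/p'(x')\,\big|\,\text{past}\big]\le|G_\ell|/p(x).$$
At every stage, $1/p(x)$ therefore has expectation at most $2m_02^B\le2^\kappa$, counting aborted runs as zero. By Markov's inequality, $p(x)<2^{-2\kappa}$ has probability at most $2^{-\kappa}$ per layer.

**The good event.** Each estimate is accurate except with probability $e^{-\Omega(\kappa)}$. For a set of $\nu$-mass at least $2$, this is the Chernoff bound for the time of the $\kappa^{43}$-th hit. For a smaller set, the scan lasts at least $\kappa^{43}m/4$ draws except with such a probability, and the maximal Bernstein inequality applies.

By Lemma 2, outside an event of probability $O(L\kappa^{-2})$, the following hold throughout the ideal run: all estimates are accurate, all anchors are found and satisfy the conclusion of Lemma 2, and $p(x)\ge2^{-2\kappa}$. On this event,
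$$n_a/2\le\nu(R_a)\le2n_a,\qquad n_a\le2m\le2^\kappa,\qquad\nu(A)\le2b\kappa^{60}\le\kappa^{61}.$$
Moreover, $\nu|_{K'}$ is admissible:

- (A1) follows from Lemma 2, because $R_a\subseteq K'$ in the accepted pass.
- For (A2), the query $c_a/\kappa$ has mean at most $2n_a/m$. The error in $\alpha_a$ is therefore at most $\kappa\sqrt{2n_a/\Lambda}+\kappa/\Lambda\le\kappa^{-10}\sqrt{n_a}$.
- For (A3), we have $c_{aa'}\le\kappa^2$, and its support has mass at most $2\sqrt{n_an_{a'}}$. The error is at most $\kappa^{-19}(2\sqrt{n_an_{a'}}+\kappa^2)\le\kappa^{-18}\sqrt{n_an_{a'}}$.

Lemma 3 now gives $|\hat p-p'|\le7\kappa^{-2}\bar p'$. For a nonempty multiset $\omega_0$ in $K'$, it also gives
$$p'(x'-\psi'(\omega_0))\le2^{|\omega_0|}\bar p'(x')\le4^{|\omega_0|}p'(x').$$
Hence $x$ stays regular.

**Coupling.** Couple the ideal run and Algorithm 1 maximally at each step 3, for as long as they agree. If the good conditions have held so far, Lemma 4 bounds the probability of a disagreement by $O(\kappa^{-2})$. The caps in step 3 add $O(\kappa^{-2})$ by Markov's inequality, since $\mathbb E|\Xi|\le\kappa^{126}$. The total error is at most $\varepsilon/8+O(L\kappa^{-2})\le\varepsilon$. ∎

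### B.6 Proof of Proposition 1

With probability at least $1-\varepsilon/2$, the tags are distinct. They order the sample independently of its values. A network can count the examples satisfying any predicate, so it can find the tag of any given rank by binary search. It can thus give each oracle call its own block of $O(M\log(2q/\varepsilon))$ examples.

For a statistical query, it averages $g$ over the block, after rounding to multiples of $1/(4M)$. By Bernstein's inequality, all answers are valid with probability at least $1-\varepsilon/2$. For a filter call, it finds the first example in $A$ by binary search, counts its rank, and reads it by summing its $d$ bits over that one tag. Each call costs $\mathrm{poly}(d,\log(m/\varepsilon))$ bits. ∎

### B.7 Proof of Corollary 1

One draw with filter $A$ reveals the example if it lies in $A$, and a blank otherwise. We have $|D(A)-\mu(A)|\le\rho\min\{\mu(A),\mu(A^c)\}$. The $\chi^2$ divergence between these observations under $D$ and under $\mu$ is therefore at most
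$$\rho^2\mu(A)+\frac{(D(A)-\mu(A))^2}{\mu(A^c)}\le2\rho^2\mu(A)\le4\rho^2D(A),$$
where the fraction is zero if $\mu(A^c)=0$. This also bounds the KL divergence. By the chain rule, the KL divergence between complete runs is at most $4\rho^2$ times the expected number of hits, hence at most $4\rho^2\Lambda$. Pinsker's inequality finishes the proof. ∎

### B.8 Proofs of Theorem 2 and Corollary 2

**1 implies 2.** Suppose the learner makes $q$ queries at level $M$, and fix its coins. Write a query as $g(x,y)=g_0(x)+yg_1(x)$. Its noiseless mean is
$$\mathbb Eg_0+\rho^{-1}\,\mathbb E_{D_{f,\rho}}[yg_1],$$
and the first term is known. For each round, one layer pools the features $yg_1(x)$, rounded to multiples of $\rho/(2M)$. We may assume there are at most $q$ rounds, so $B=O(q^2\log(mM/\rho))$.

There are at most $q2^B$ possible queries. By Hoeffding's inequality and a union bound, all answers have error at most $1/M$, with probability $1-o(1)$, once $m\ge C(M/\rho)^2(B+\log(qn))$. Some $m=\mathrm{poly}(n/\rho)$ satisfies this.

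**2 implies 3.** This is immediate.

**3 implies 1.** Suppose $B\le n^a\rho^{-1/130}$ and $m\le(n/\rho)^a$. Take $\varepsilon=1/n$ and $\rho=n^{-131(a+2)}$. For large $n$, we have $\kappa\le n^{a+2}\rho^{-1/130}$. Hence $\Lambda\le n^{130(a+2)}/\rho$, and $\rho\sqrt{2\Lambda}\to0$.

Apply Corollary 1 with $\mu$ the known input distribution paired with fair labels. The resulting learner uses only $\mathrm{poly}(n)$ queries at level $\mathrm{poly}(n)$, in at most $L$ rounds. A query $g$ to the noisy task has the same mean as the noiseless query $\frac{1+\rho}2g(x,y)+\frac{1-\rho}2g(x,-y)$. ∎

**Corollary 2.** An input is $(j,i,x)$ with independent coordinates. Here $i\in[n]$ and $x\in\{0,1\}^n$ are uniform. The index $j$ equals $L+2$ with probability $1/2$, and is otherwise uniform on $[L+1]$. For $s_1,\dots,s_{L+1}\in\{0,1\}^n$ and $s_0=s_{L+2}=0$, put
$$f(j,i,x)=(-1)^{\langle s_{j-1},x\rangle+s_j[i]}.$$
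Given $s_{j-1}$, one round of $n$ queries reveals $s_j$. So $L+1$ rounds suffice.

For the lower bound, draw the strings uniformly. In round $r\le L$, answer as though all labels with $j>r$ were fair coins. These answers depend only on $s_1,\dots,s_r$, so the queries of round $r$ are independent of $s_{j-1}$ for every $j>r$. By Parseval's identity and Jensen's inequality, each answer has mean squared error at most $2^{-n}$. All $\mathrm{poly}(n)$ answers are therefore valid with probability $1-o(1)$.

The output of this run is independent of $s_{L+1}$. By Parseval again, with probability $1-o(1)$ it errs on a $1/2-o(1)$ fraction of the inputs with $j=L+2$. Its total error then exceeds $1/5$. Now apply Theorem 2 at depths $L$ and $L+1$. ∎

### B.9 Proof of Theorem 3

Let $\mu$ be the input distribution with fair labels. For any query $g$, Bessel's inequality gives
$$\sum_f\big(\mathbb E_{D_{f,\rho}}g-\mathbb E_\mu g\big)^2\le\rho^2\,\mathbb E_\mu g^2\le\rho^2\,\mathbb E_\mu g.$$
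Also $\mathbb E_{D_{f,\rho}}g\ge\frac12\mathbb E_\mu g$. Hence $\mathbb E_\mu g$ is a valid answer at level $m\Lambda$ for all but at most $2\rho^2m\Lambda$ functions $f$. Let the oracle give this answer whenever it is valid.

The simulator makes at most $\Lambda$ queries. Compare it with the run in which all queries and filter calls are answered from $\mu$, which does not depend on $f$. By Theorem 1 and Corollary 1, the pair $(f,P)$ is within total variation $\delta$ of a pair with independent coordinates and $f$ uniform.

Let $\mathcal H_f$ be the set of classifiers that disagree with $f$ on less than $1/4$ of the inputs. By orthogonality these sets are disjoint. For an independent pair, $\mathbb EP(\mathcal H_f)\le1/N$. Thus, for the actual pair, $P(\mathcal H_f)\le1/(\delta N)$ with probability at least $1-2\delta$. Data processing gives
$$KL(Q\|P)\ge Q(\mathcal H_f)\ln\frac1{P(\mathcal H_f)}-\ln2.$$
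Taking expectations, with $\mathbb EQ(\mathcal H_f)=s$, proves the theorem. ∎
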